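\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Noisy Optimization: The Optimal Regret Constant\\ with Two Rankings and Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A comparison-based algorithm sees only the order of the noisy fitness values. Cauwet and Teytaud showed that such an algorithm can reach a simple regret $O(1/N)$ on quadratic functions, provided that the noise is Gaussian and large enough. We remove both conditions and find the best constant. A single algorithm, using two rankings and $O(N\log\log N)$ comparisons, has simple regret at most $(V+o(1))/N$, where $V$ is the value of an explicit design problem. This holds for every additive noise law, for a wide class of non-additive noises, and for unknown smooth increasing transformations of the quadratic. For regular noise, $V$ is the local minimax constant of this class of objectives, even among adaptive algorithms that read the fitness values and know the noise law. For Gaussian noise, no bounded population size attains $V$, and duels lose a factor of at least $\pi/2$.
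\end{abstract}

\section{The noisy optimization problem with rankings}\label{sec:intro}

A black-box optimizer learns about its objective function $F$ only through evaluations, and these are often random. Let $K\subset\R^d$ be a known compact convex set with nonempty interior. An evaluation at $x\in K$ produces a fitness value $Y$ with law $P_{F(x)}$, independently of the past. Here $(P_s)_{s\in S}$ is an unknown family of laws on $\R$, indexed by an open interval $S$. The basic example is additive noise: $Y=F(x)+\xi$, where $\xi$ has law $\nu$. After at most $N$ evaluations the algorithm returns $\hat x_N\in K$. With $x^*$ the minimizer of $F$, its simple regret is
\[
SR_N(F)=\E F(\hat x_N)-F(x^*).
\]
A \emph{comparison-based} algorithm never sees $Y$. It submits a population of points, each point is evaluated once, and the oracle returns their ranking, with ties broken uniformly at random. Evaluations from different populations are never compared.

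When the values are visible, the optimal rate on strongly convex quadratics is $1/N$ \cite{dupac,shamir}. For $F(x)=(x-x^*)^\top A(x-x^*)$ on the unit ball and standard Gaussian noise, Yu \emph{et al.} \cite{yu} proved that the minimax regret is asymptotic to $(\tr A^{-1/2})^2/(4N)$ when $A$ is known. For unknown $A$ and noise of bounded variance, they reach this up to a constant factor.

With comparisons, Evolution Strategies without large mutations are limited to the rate $1/\sqrt N$ \cite{astete}. Cauwet and Teytaud \cite{ct} obtained $1/N$ on quadratics by using large mutations \cite{beyer} and large populations. Their main theorem assumes Gaussian noise whose standard deviation $D$ dominates the coefficients of $F$, in particular $D\ge\|A\|$. It states a regret $O(\mathrm{cond}(A)^2D^2/N)$, with unspecified dependence on $d$. They sketch a slightly slower variant for small noise, and they leave non-Gaussian noise and non-quadratic objectives as future work. Their method inverts the distribution function of the noise, so the shape of that function must be known.

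Much of the other work on noisy comparisons concerns duels, that is, populations of size two \cite{jnr,skm}. Recently, Chayti \emph{et al.} \cite{chayti} built unbiased estimates of fitness differences from duels with a known link function. Chen \emph{et al.} \cite{csx} found the order of the number of duels needed to estimate a gradient, up to scale, with an unknown smooth link. These works determine orders of magnitude. They do not decide whether rankings must cost a constant factor relative to values.

We show that they need not, even when the noise is unknown. Our class $\mathcal F$ consists of the objectives
\[
F=g\circ q,\qquad q(x)=(x-x^*)^\top A(x-x^*),
\]
where $x^*$ is interior to $K$, $A$ is symmetric positive definite, $g\in C^1([0,\infty))$, $g'>0$ and $F(K)\subset S$. All of $x^*$, $A$ and $g$ are unknown, and $F$ need not be convex. We write $F_N\to F$ if, with the normalization $\det A=1$, the parameters $x^*$ and $A$ converge and $g$ and $g'$ converge locally uniformly.

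For $J\in C^1_c(\R)$, put $m_J(s)=\int J\,dP_s$. Our standing assumption on the noise is:
\begin{itemize}
\item[(H)] every $m_J$ is $C^1$, and for each $s\in S$ there is a $J$ with $m_J'(s)\neq0$.
\end{itemize}
The effective noise level $\sigma(s)\in[0,\infty)$ is defined by
\begin{equation}\label{eq:sigma}
\sigma(s)^2=\inf\Big\{\int J^2\,dP_s:\ J\in C^1_c(\R),\ m_J'(s)=1\Big\}.
\end{equation}
It is upper semicontinuous, because if $J$ is admissible at $s$, then $J/m_J'(s')$ is admissible at every nearby $s'$. There are two main examples.
\begin{itemize}
\item \emph{Every additive noise satisfies} (H). Indeed $m_J'(s)=\int J'(s+y)\,\nu(dy)$, and a probability measure has a nonzero distributional derivative. By \cite[Theorem 4.2]{huber}, $\sigma^2=1/I(\nu)$. Here the Fisher information $I(\nu)$ is $\int p'^2/p$ if $\nu$ has an absolutely continuous density $p$, and $+\infty$ otherwise. If $\nu$ has variance $D^2$, then $\sigma^2\le D^2$ (use truncated affine functions $J$), with equality for the Gaussian law.
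\item Call the noise \emph{regular} if the $P_s$ have densities $p_s$ for a common $\sigma$-finite measure, and $s\mapsto\sqrt{p_s}$ is $C^1$ in $L^2$ with nonzero derivative. Let $\psi_s=2\partial_s\sqrt{p_s}/\sqrt{p_s}$ be the score. Then $m_J'(s)=\int J\psi_s\,dP_s$. Since $C_c^1$ is dense in $L^2(P_s)$, (H) holds and $\sigma(s)^{-2}=\int\psi_s^2\,dP_s$. In particular $\sigma$ is positive and continuous. This covers additive noise with $I(\nu)<\infty$, Gaussian noise with a positive variance depending smoothly on $s$, and win/loss (Bernoulli) outcomes.
\end{itemize}

Under (H), Theorem~\ref{th:main} gives $SR_N\le(V(F)+o(1))/N$ for an algorithm whose only inputs are $K$ and $N$. Let $B_d(c,r)$ be the closed ball of center $c$ and radius $r$. For a quadratic with $B_d(x^*,r)\subset K$ and any additive noise, the theorem implies
\[
\limsup_{N\to\infty}N\,SR_N\le\frac{(\tr A^{-1/2})^2}{4r^2I(\nu)} .
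\]
No moment, symmetry or density is required of $\nu$. For regular noise, Theorem~\ref{th:lower} shows that no algorithm has a better constant than $V(F)$ near $F$, even with access to the values. For Gaussian noise, Theorem~\ref{th:pop} shows that all algorithms with bounded populations, including all those based on duels, have a strictly worse one.

Several ingredients are classical in statistics. Ranks with estimated scores are efficient in location models \cite{hajek,beran}. A pilot estimate followed by one correction on fresh data is the standard scheme of adaptive estimation \cite{bickel}. Centering on level sets is how an unknown link is removed in single-index models \cite{dhh}, and we estimate derivatives by parts as in \cite{hs}. The constant $V$ and its dual form are of Elfving type \cite{elfving,sagnol}; see \cite{melas} for designs that locate the extremum of a quadratic from values. The lower bound uses van Trees' argument \cite{gl}. What is new here is the identification of $V$ on an arbitrary domain, and an algorithm that learns the level sets, the scores and the design from rankings alone.

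Section~\ref{sec:grade} turns a ranking into grades. Section~\ref{sec:pilot} uses them to estimate the level sets roughly. Section~\ref{sec:main} contains the full algorithm and the main theorem, and Section~\ref{sec:lower} contains the lower bounds.

\section{Grading procedure}\label{sec:grade}

Two points of the same level set have identically distributed ranks, whatever the noise. A contrast between such points therefore has mean zero, whichever function of the rank is used, and we are free to tune that function. We also perturb each search point by a small smooth mutation. This makes all expectations smooth in $x^*$ and $A$, even if the noise has atoms.

Set
\[
\ell=\lceil\log N\rceil,\qquad k=\ell^{d+3},\qquad n=k\lceil N^{2/3}\rceil .
\]
Fix a $C^\infty$ probability density $\beta$, supported in $B_d(0,1)$, that is a nonincreasing function of the norm. Put $\beta_c(x)=\ell^d\beta(\ell(x-c))$. Its derivatives of order $i$ are $O(\ell^{d+i})$.

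\medskip\noindent\textbf{Procedure} \textsc{Grade}$(x_1,\dots,x_m)$.
\begin{enumerate}
\item Draw $n$ \emph{reference} points uniformly in $K$, and have them ranked together with $x_1,\dots,x_m$.
\item Call \emph{pivots} the reference points whose ranks among the references are $jn/k$, for $1\le j<k$.
\item Return the grades $C_i=1+\#\{\text{pivots ranked before }x_i\}\in\{1,\dots,k\}$.
\end{enumerate}
Sorting the references and then using binary search takes $O(n\log n+m\log k)$ comparisons of evaluations.

In the proofs of Sections~\ref{sec:grade}--\ref{sec:main} we fix a sequence $F_N\to F_\infty$ in $\mathcal F$. We write $F,g,q,A,x^*$ for the objects attached to $F_N$, with $\det A=1$, and we take $N$ large. Constants may depend on $K$, on the noise and on the sequence. The symbol $\tO$ hides powers of $\ell$, and ``w.h.p.'' means with probability $1-o(1/N)$.

To represent the tie-breaking, attach to each evaluation an independent uniform variable $\zeta\in(0,1)$, and order the pairs $(Y,\zeta)$ lexicographically. Let $G$ be the distribution function of an evaluation at a uniform point of $K$, and put
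\[
W=G(Y-)+\zeta\,\big(G(Y)-G(Y-)\big).
\]
At a uniform point, $W$ is uniform on $(0,1)$ and $Y=G^{-1}(W)$ almost surely \cite[Proposition 2.1]{rusch}. All our search points have densities, so their variables $W$ are almost surely distinct. As $W$ is nondecreasing in $(Y,\zeta)$, the oracle returns the ranking of the $W$.

Let $\tau_1<\dots<\tau_{k-1}$ be the values of $W$ at the pivots, with $\tau_0=0$ and $\tau_k=1$. Define
\[
\pi_j^\circ(x)=\mathbb P(\tau_{j-1}<W\le\tau_j\mid x,\tau),\qquad
\pi_j(x)=\mathbb P\big(\tfrac{j-1}k<W\le\tfrac jk\mid x\big).
\]
Given the reference sample, independent points receive independent grades, with probabilities $\pi_j^\circ$. Both $\pi^\circ_j(x)$ and $\pi_j(x)$ depend on $x$ only through $q(x)$. For a bounded function $\phi$ and $n$ graded uniform points $(X_i,C_i)$, put
\[
E_j(\phi)=\int_K\phi\,\pi_j,\qquad
\hat E_j(\phi)=\frac{|K|}{n}\sum_{i=1}^n\phi(X_i)\mathbf 1_{C_i=j}.
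\]

\begin{lemma}\label{lem:grade}
\begin{enumerate}
\item[(a)] W.h.p., $\max_j\int_K|\pi_j^\circ-\pi_j|=\tO(N^{-1/3})$.
\item[(b)] Consider polynomially many functions $\phi$ which, given the reference sample, are independent of the $(X_i,C_i)$. W.h.p., all of them satisfy $\max_j|\hat E_j(\phi)-E_j(\phi)|=\tO(N^{-1/3})\|\phi\|_\infty$.
\item[(c)] For $J\in C_c^1(\R)$, let $J_j=J(G^{-1}((j-\frac12)/k))$. Then
\[
\int_K\Big|\sum_jJ_j\pi_j-m_J\circ F\Big|\le\frac{|K|\,\|J'\|_1}{k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality, $\max_j|\tau_j-j/k|\le\ell/\sqrt n$ with probability at least $1-2e^{-2\ell^2}$. Since $W$ is uniform at a uniform point, the integral in (a) is then at most $2|K|\ell/\sqrt n$.

Given the reference sample, $\hat E_j(\phi)$ has mean $\int_K\phi\pi_j^\circ$. By Hoeffding's inequality, it deviates from this mean by more than $|K|\|\phi\|_\infty\ell/\sqrt n$ with probability at most $2e^{-\ell^2/2}$. A union bound and (a) give (b).

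The left side of (c) is at most $|K|\,\E|J_{\lceil kW\rceil}-J(G^{-1}(W))|$, with $W$ uniform. The oscillations of $J\circ G^{-1}$ on the $k$ intervals $((j-1)/k,j/k)$ sum to at most $\|J'\|_1$, which gives (c).
\end{proof}

Let $\phi$ be smooth and supported in $K$, and let $v$ be an affine vector field. Part (c) and an integration by parts give, for each fixed $J$,
\begin{equation}\label{eq:ibp}
-\sum_jJ_jE_j(\dv(\phi v))=\int\phi\;m_J'(F)\,\langle\nabla F,v\rangle+O\big(\|\dv(\phi v)\|_\infty/k\big).
\end{equation}

\section{Level sets}\label{sec:pilot}

We first compute a pilot estimate $(\tilde x,\tilde A)$ from $n$ graded uniform points.

\subsection{In dimension 1}

On an interval, we look for a center of symmetry of the grade probabilities.

\begin{algorithm}[H]
\caption{Pilot estimate for $d=1$.}\label{alg:one}
\begin{enumerate}
\item Let $\mathcal C=\{c\in N^{-1}\mathbb Z:\ B_1(c,1/\ell)\subset K\}$.
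\item Return $\tilde A=1$ and a point $\tilde x\in\mathcal C$ minimizing $c\mapsto\max_j|\hat E_j(\beta_c')|$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:one}
For $d=1$, w.h.p.\ $|\tilde x-x^*|=\tO(N^{-1/3})$.
\end{lemma}

\begin{proof}
Put $u_j(c)=E_j(\beta_c')$, for $c$ such that $B_1(c,1/\ell)\subset K$.

\step{Step 1: The criterion is small at $\tilde x$.}
About $x^*$, the function $\pi_j$ is even and $\beta'_{x^*}$ is odd, so $u_j(x^*)=0$. The functions $u_j$ are $\tO(1)$-Lipschitz, and $\mathcal C$ has a point within $1/N$ of $x^*$. By Lemma~\ref{lem:grade}(b), w.h.p.\ $\max_j|u_j(\tilde x)|=\tO(N^{-1/3})$.

\step{Step 2: The criterion grows linearly.}
By (H), finitely many open sets $\{m_J'>1\}$ cover a compact subinterval of $S$ containing all the sets $F_N(K)$. Fix $c$. The image under $F$ of the support of $\beta_c$ has length $O(1/\ell)$. Hence one of these finitely many $J$ satisfies $m_J'(F)\ge1$ on that support. For this $J$, let
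\[
R(c')=\int\beta_{c'}'\,\Big(\sum_jJ_j\pi_j-m_J\circ F\Big).
\]
By symmetry $R(x^*)=0$, and by Lemma~\ref{lem:grade}(c) $|R'|=O(\ell^3/k)=O(1/\ell)$. So $|R(c)|=O(|c-x^*|/\ell)$.

Suppose that $t=c-x^*\ge0$; the other case is symmetric. With $\varphi(y)=2m_J'(g(y^2))g'(y^2)$, integration by parts gives
\[
-\int\beta_c'\;m_J\circ F=\int_0^\infty\big[\beta_t(y)-\beta_t(-y)\big]\,\varphi(y)\,y\,dy .
\]
The bracket is nonnegative. It vanishes unless $x^*+y$ is in the support of $\beta_c$, and there $\varphi(y)\ge\varphi_0$ for a constant $\varphi_0>0$. The integral is therefore at least $\varphi_0\int_\R y\beta_t(y)\,dy=\varphi_0t$. Consequently
\[
k\|J\|_\infty\max_j|u_j(c)|\ge\Big|\sum_jJ_ju_j(c)\Big|\ge\big(\varphi_0-O(1/\ell)\big)|c-x^*| .
\]
Take $c=\tilde x$ and use Step 1.
\end{proof}

\subsection{In higher dimension}

For $d\ge2$, we look for a quadratic polynomial along whose level sets the grade probabilities are constant. This condition is linear in the polynomial. Let $\mathcal P$ be the space of polynomials of degree at most two without constant term, with the Euclidean norm of the coefficients. Let $\mathcal O=\{e_ie_{i'}^\top-e_{i'}e_i^\top:\ i<i'\}$, where $(e_i)$ is the standard basis.

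\begin{algorithm}[H]
\caption{Pilot estimate for $d\ge2$.}\label{alg:multi}
\begin{enumerate}
\item Let $\mathcal C=\{c\in\ell^{-1}\mathbb Z^d:\ B_d(c,1/\ell)\subset K\}$. For $p\in\mathcal P$, let
\[
\hat Lp=\big(\hat E_j(\dv(\beta_c\,\Omega\nabla p))\big)_{j\le k,\ c\in\mathcal C,\ \Omega\in\mathcal O}.
\]
\item Find a unit vector $\tilde p\in\mathcal P$ minimizing $\|\hat Lp\|$.
\item Write $\tilde p(x)=\gamma_1(x-\tilde x)^\top\tilde A(x-\tilde x)+\gamma_2$, with $\gamma_1\ne0$, $\tilde A$ positive definite and $\det\tilde A=1$. Return $(\tilde x,\tilde A)$, or fail if this is impossible.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:multi}
For $d\ge2$, w.h.p.\ the algorithm succeeds and $\|\tilde x-x^*\|+\|\tilde A-A\|=\tO(N^{-1/3})$.
\end{lemma}

\begin{proof}
Define $L$ like $\hat L$, with $E_j$ in place of $\hat E_j$. It has $\tO(1)$ rows, so w.h.p.\ $\|\hat L-L\|=\tO(N^{-1/3})$. Let $q_0=q-q(0)\in\mathcal P$.

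\step{Step 1: $Lq_0=0$.}
For every smooth function $\rho$, the antisymmetry of $\Omega$ gives
\[
\int\rho(q)\dv(\beta_c\Omega\nabla q)=-\int\rho'(q)\beta_c\langle\nabla q,\Omega\nabla q\rangle=0 .
\]
Thus the image under $q$ of the signed measure $\dv(\beta_c\Omega\nabla q)\,dx$ is zero. Each $\pi_j$ is a bounded Borel function of $q$, so $Lq_0=0$.

\step{Step 2: $L$ is bounded below on $q_0^\perp$.}
By (H), there are a function $J$ and a closed ball $U$ interior to $K$ such that $m_J'(F)\ge1$ on $U$ for all large $N$.

Suppose that the polynomials $\langle\nabla q,\Omega\nabla p\rangle$, $\Omega\in\mathcal O$, all vanish on $U$. Then they vanish everywhere, so $\nabla p$ and $\nabla q$ are everywhere parallel. In coordinates where $q=\|z\|^2$, this says that $\nabla p(z)=b+Bz$ is parallel to $z$ for all $z$. As $d\ge2$, it follows that $b=0$ and that $B$ is scalar. So $p\in\R q_0$.

The same argument applies to the limit $q_\infty$. By compactness, there is therefore a constant $\gamma>0$ with the following property for large $N$. For every unit $p\perp q_0$, there are $\Omega\in\mathcal O$ and $c\in\mathcal C$ such that $B_d(c,1/\ell)\subset U$ and $|\langle\nabla q,\Omega\nabla p\rangle|\ge\gamma$ on $B_d(c,1/\ell)$.

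Apply \eqref{eq:ibp} with $\phi=\beta_c$ and $v=\Omega\nabla p$. The integrand has constant sign, so the integral is bounded away from zero. The error term is $O(\ell^{d+1}/k)=o(1)$. Hence $\|Lp\|\ge\gamma'/k$ for a constant $\gamma'>0$.

\step{Step 3: Conclusion.}
By Step 1 and minimality, $\|L\tilde p\|\le2\|\hat L-L\|$. By Step 2, $\tilde p$ is within $\tO(N^{-1/3})$ of $\pm q_0/\|q_0\|$. The pair $(\tilde x,\tilde A)$ is a smooth function of $\tilde p$ near the limits of these two vectors, and the lemma follows.
\end{proof}

\section{Quadratic forms and their increasing transformations}\label{sec:main}

Algorithm~\ref{alg:main} places its second population around the estimated level sets. It chooses the sampling frequencies and the weights of the grades together, by a second-order cone program of size $\tO(1)$. Let $\mathcal V$ be the space of vector fields $v(y)=b+By$ with $B$ symmetric and $\tr B=0$. These fields describe the possible errors of the pilot estimate.

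\begin{algorithm}[H]
\caption{\textsc{TwoRank}. Input: $K$ and $N$. If a step cannot be carried out, or if the output is not in $K$, return a fixed point of $K$.}\label{alg:main}
\begin{enumerate}
\item \textbf{First ranking.} Apply \textsc{Grade} to $2n$ uniform points. Compute $(\tilde x,\tilde A)$ from the first $n$, by Algorithm~\ref{alg:one} or~\ref{alg:multi}. Put $T(y)=\tilde x+\tilde A^{-1/2}y$.
\item Fix a $(1/\ell)$-net of the unit sphere, of size $O(\ell^{d-1})$. Let $\mathcal Z$ be the set of points $z=ru$, with $u$ in the net and $r\in\{1/\ell,2/\ell,\dots,\ell\}$, such that $T(B_d(z,1/\ell))\subset K$.
\item From the other $n$ points, compute for $z\in\mathcal Z$, $j\le k$ and $v\in\mathcal V$
\[
\hat M_{zj}=\hat E_j(\beta_z\circ T^{-1})+N^{-1/4},\qquad
\hat\Delta_{zj}(v)=-\hat E_j\big(\dv(\beta_zv)\circ T^{-1}\big).
\]
\item Find weights $\omega_{zj}\in\R^d$ minimizing $\Sigma=\sum_zs_z$, where $s_z=(\sum_j\hat M_{zj}\|\omega_{zj}\|^2)^{1/2}$, subject to
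\begin{align}
\textstyle\sum_{z:\,\|z\|=r}\omega_{zj}&=0&&\text{for all $r$ and $j$},\label{eq:c1}\\
\textstyle\sum_{z,j}\omega_{zj}\hat\Delta_{zj}(v)&=v(0)&&\text{for all }v\in\mathcal V.\label{eq:c2}
\end{align}
\item \textbf{Second ranking.} Let $N'=N-4n-|\mathcal Z|$ and $n_z=\lceil N's_z/\Sigma\rceil$. For each $z$, draw $n_z$ independent points $T(y)$ with $y\sim\beta_z$. Apply \textsc{Grade} once to all of them, and call the grades $C_{z1},\dots,C_{zn_z}$.
\item Return $T(-\hat b)$, where $\displaystyle\hat b=\sum_{z:\,n_z>0}\frac1{n_z}\sum_{i=1}^{n_z}\omega_{z,C_{zi}}$.
\end{enumerate}
\end{algorithm}

We now define the constant. A \emph{stencil} is a finite family of pairs $(x_i,a_i)\in K\times\R^d$. It is \emph{balanced} if $\sum_{i:F(x_i)=s}a_i=0$ for every $s$. It is \emph{exact} if $\sum_ia_ip(x_i)=\nabla p(x^*)$ for every polynomial $p$ of degree at most two. A balanced exact stencil is thus a finite difference formula for the gradient at $x^*$ that only takes differences within level sets. Central differences are an example. Set
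\begin{equation}\label{eq:V}
V(F)=\frac{g'(0)}4\,\inf\bigg(\sum_i\frac{\sigma(F(x_i))}{g'(q(x_i))}\,\|A^{-1/2}a_i\|\bigg)^2,
\end{equation}
where the infimum is over balanced exact stencils. This number is finite, and it does not depend on the normalization of $A$.

For the proofs, change variables to $z=A^{1/2}(x-x^*)$ and replace $a_i$ by $A^{-1/2}a_i$. The domain becomes $K'=A^{1/2}(K-x^*)$, the objective becomes $f(z)=g(\|z\|^2)$, and exactness reads $\sum_ia_ip(z_i)=\nabla p(0)$. Define the \emph{cost} of a stencil as
\[
\sum_iw(\|z_i\|^2)\|a_i\|,\qquad\text{where }w(u)=\sigma(g(u))/g'(u).
\]
If $\Gamma$ is the infimum of the costs of balanced exact stencils, then $V(F)=g'(0)\Gamma^2/4$.

\begin{theorem}\label{th:main}
\textsc{TwoRank} uses at most $N$ evaluations and two rankings, and $O(N\log\log N)$ comparisons suffice to run it. For every noise satisfying \textup{(H)}, every $F\in\mathcal F$ and every sequence $F_N\to F$ in $\mathcal F$,
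\[
\limsup_{N\to\infty}N\,SR_N(F_N)\le V(F).
\]
\end{theorem}

\begin{proof}
The number of evaluations is $4n+\sum_zn_z\le N$. The number of comparisons is $O(n\log n+N\log k)=O(N\log\log N)$.

As before, call the limit $F_\infty$ and drop the index of $F_N$. In this proof $K'$, $f$, $w$ and $\Gamma$ refer to $F_\infty$. Fix $\e>0$. Define
\[
M_{zj}=\int\beta_z\;\pi_j\circ T,\qquad \Delta_{zj}(v)=-\int\dv(\beta_zv)\;\pi_j\circ T .
\]
Define $M^\circ_{zj}$ and $\Delta^\circ_{zj}$ in the same way from the probabilities $\pi_j^\circ$ of the \emph{second} call to \textsc{Grade}. The map $T$ has Jacobian one, and the two halves of the first sample are independent given their reference sample. So Lemmas~\ref{lem:grade}--\ref{lem:multi} show that w.h.p.\ each of the quantities
\begin{equation}\label{eq:good}
\begin{gathered}
\|\tilde x-x^*\|,\quad\|\tilde A-A\|,\quad|\hat M_{zj}-N^{-1/4}-M_{zj}|,\quad|M^\circ_{zj}-M_{zj}|,\\
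\|\hat\Delta_{zj}-\Delta_{zj}\|,\quad\|\Delta^\circ_{zj}-\Delta_{zj}\|
\end{gathered}
\end{equation}
is $\tO(N^{-1/3})$. The regret is bounded, so the complementary event contributes $o(1/N)$. From now on we condition on the first population and on the second reference sample, and we assume these bounds. All error terms below are uniform on this event.

\step{Step 1: A convenient stencil.}
Take a balanced exact stencil $(z_i,a_i)$ for $f$ with cost less than $\Gamma+\e$. For $0<\alpha<1$, the stencil $(\alpha z_i,a_i/\alpha)$ is also balanced and exact. By upper semicontinuity of $\sigma$, its cost is less than $\Gamma+\e$ when $\alpha$ is close to $1$. We may therefore assume that the $z_i$ are interior to $K'$.

Merge repeated points; this does not increase the cost. The origin, if present, then has weight zero, and we remove it. Finally add with weight zero, for a small $\rho>0$, the points $\pm\rho e_m$ and $\rho(e_m+e_{m'})/\sqrt2$, $m<m'$.

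Let $\mathcal A$ be the space of all balanced weight vectors on the resulting points. Define a linear map $\Psi$ from $\mathcal A$ to the space of linear maps $\mathcal V\to\R^d$ by
\[
\Psi(a')(v)=\sum_ia_i'\langle z_i,v(z_i)\rangle .
\]
Exactness, applied to $p(z)=\langle z,v(z)\rangle$, gives $\Psi(a)(v)=v(0)$.

The map $\Psi$ is onto. It acts separately on the $d$ coordinates of the weights, so otherwise some nonzero $v\in\mathcal V$ would be annihilated by all balanced scalar weights. Then $\langle z,v(z)\rangle=\langle b,z\rangle+z^\top Bz$ would be constant on the added points. The points $\pm\rho e_m$ force $b=0$ and equal diagonal entries of $B$, which vanish since $\tr B=0$. The other added points then force $B=0$, a contradiction.

\step{Step 2: The program is feasible and $\Sigma\le\Gamma/2+\e$.}
By \eqref{eq:sigma}, we can choose functions $J^i\in C_c^1(\R)$, depending only on $\|z_i\|$, such that
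\[
2g_\infty'(\|z_i\|^2)\,m_{J^i}'(f(z_i))=1,\qquad
\sum_i\|a_i\|\Big(\int(J^i)^2dP_{f(z_i)}\Big)^{1/2}<\frac{\Gamma+\e}2 .
\]
Round the radius and the direction of $z_i$ to the grid of the algorithm, and call the result $z_i^N$. For large $N$ these points are distinct and belong to $\mathcal Z$, and equal radii remain equal. For $a'\in\mathcal A$, set $\omega_{z_i^Nj}=a_i'J^i_j$, and set all other weights to zero. Then \eqref{eq:c1} holds. Call $\Psi_N(a')(v)$ the left side of \eqref{eq:c2} for these weights.

We have $F\circ T\to f$ in $C^1$ near each $z_i$. By \eqref{eq:good} and by \eqref{eq:ibp} written in the coordinates $y$,
\begin{align*}
\sum_jJ^i_j\hat\Delta_{z_i^Nj}(v)
&=\int\beta_{z_i^N}\,m_{J^i}'(F\circ T)\,\langle\nabla(F\circ T),v\rangle+o(1)\\
&=\langle z_i,v(z_i)\rangle+o(1).
\end{align*}
Thus $\Psi_N\to\Psi$. Since $\Psi$ is onto, there are $a^N\to a$ in $\mathcal A$ with $\Psi_N(a^N)=\Psi(a)$. The corresponding weights satisfy \eqref{eq:c2}.

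Lemma~\ref{lem:grade}(c) applied to $(J^i)^2$, together with $\ell^d/k\to0$ and $kN^{-1/4}\to0$, gives
\[
\sum_j\hat M_{z_i^Nj}(J_j^i)^2\longrightarrow\int(J^i)^2dP_{f(z_i)} .
\]
So these feasible weights have value at most $\Gamma/2+\e$ for large $N$. The criterion is a norm and $0$ is not feasible, so the minimum is attained and positive. From now on $\omega$ is the minimizer used by the algorithm. As $\hat M_{zj}\ge N^{-1/4}$,
\begin{equation}\label{eq:size}
\|\omega_{zj}\|\le N^{1/8}s_z .
\end{equation}

\step{Step 3: Bias.}
Put $y^*=T^{-1}(x^*)$, $H=\tilde A^{-1/2}A\tilde A^{-1/2}$ and $\kappa=\frac1d\tr H^{1/2}$. Let
\[
B=\kappa^{-1}H^{1/2}-\Id,\qquad b=-(\Id+B)y^*,\qquad v(y)=b+By .
\]
Then $v\in\mathcal V$ and
\[
q(T(y))=(y-y^*)^\top H(y-y^*)=\kappa^2\|y+v(y)\|^2 .
\]
By \eqref{eq:good}, $\|b\|+\|B\|=\tO(N^{-1/3})$ and $y^*=-b+\tO(N^{-2/3})$.

Since $\pi_j^\circ$ is a function of $q$, there is a Borel function $\rho_j:[0,\infty)\to[0,1]$ with $\pi_j^\circ(T(y))=\rho_j(\|y+v(y)\|)$ on $T^{-1}(K)$. By a change of variables,
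\begin{align*}
\mu_{zj}&:=\int\beta_z(y')\rho_j(\|y'\|)\,dy'\\
&\phantom{:}=\int\beta_z(y+v(y))\det(\Id+B)\,\rho_j(\|y+v(y)\|)\,dy .
\end{align*}
As $\beta$ is radial, $\mu_{zj}$ depends on $z$ only through $\|z\|$. Taylor's formula gives
\[
\beta_z(y+v(y))\det(\Id+B)=\beta_z(y)+\dv(\beta_zv)(y)+\tO(N^{-2/3}),
\]
and all terms vanish outside $B_d(z,1)$. Integrating, and then using \eqref{eq:good} and the size of $v$, we get
\[
M^\circ_{zj}=\mu_{zj}+\Delta^\circ_{zj}(v)+\tO(N^{-2/3})=\mu_{zj}+\hat\Delta_{zj}(v)+\tO(N^{-2/3}).
\]
Now $\E\hat b=\sum_{z,j}\omega_{zj}M^\circ_{zj}$. The terms $\mu_{zj}$ cancel by \eqref{eq:c1}, and the terms $\hat\Delta_{zj}(v)$ contribute $b$ by \eqref{eq:c2}. With \eqref{eq:size},
\[
\|\E\hat b+y^*\|=\tO(N^{1/8-2/3})=o(N^{-1/2}).
\]

\step{Step 4: Variance and conclusion.}
By \eqref{eq:good}, $M^\circ_{zj}\le\hat M_{zj}$ for large $N$. The grades are conditionally independent, so
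\[
\E\|\hat b-\E\hat b\|^2\le\sum_{z:\,n_z>0}\frac{s_z^2}{n_z}\le\frac{\Sigma^2}{N'} .
\]
By \eqref{eq:size}, $\hat b$ is a sum of at most $N$ independent terms, each of norm at most $N^{1/8}\Sigma/N'=O(N^{-7/8})$. By Hoeffding's inequality, $\|\hat b-\E\hat b\|\le N^{-1/4}$ except with probability $O(e^{-\gamma N^{1/4}})$, for a constant $\gamma>0$. Outside that exceptional event, $T(-\hat b)$ is within $O(N^{-1/4})$ of $x^*$. It then lies in $K$, and since $H\to\Id$,
\[
F(\hat x_N)-F(x^*)=(g_\infty'(0)+o(1))\,\|\hat b+y^*\|^2 .
\]
As $N'/N\to1$, Steps 2 and 3 give $\limsup N\,SR_N\le g_\infty'(0)(\Gamma/2+\e)^2$. Let $\e\to0$.
\end{proof}

\begin{corollary}\label{cor:quad}
Let $F(x)=(x-x^*)^\top A(x-x^*)+C$, with $A$ positive definite and $B_d(x^*,r)\subset K$ for some $r>0$. For additive noise with any law $\nu$, \textsc{TwoRank} satisfies
\[
\limsup_{N\to\infty}N\,SR_N(F)\le V(F)\le\frac{(\tr A^{-1/2})^2}{4r^2I(\nu)} .
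\]
In particular $SR_N=o(1/N)$ if $I(\nu)=\infty$, for instance for uniform, exponential or discrete noise.
\end{corollary}

\begin{proof}
Let $(u_i)$ be an orthonormal eigenbasis of $A$. In \eqref{eq:V}, use the points $x^*\pm ru_i$ with weights $\pm u_i/(2r)$.
\end{proof}

\begin{remark}
In \cite{ct} the search points lie in $K=B_d(0,\sqrt2)$ and $\|x^*\|\le1$. We may then take $r=\sqrt2-1$, so that $1/(4r^2)<3/2$. For any additive noise of variance $D^2>0$ we obtain, for large $N$,
\[
SR_N\le\frac32\,\frac{D^2(\tr A^{-1/2})^2}{N}\le\frac32\,\frac{D^2d^2}{\lambda_{\min}(A)\,N}.
\]
The condition number does not appear, and $D$ may be small. Theorem~\ref{th:main} allows convergent sequences, so by a subsequence argument this bound is uniform over compact sets of such quadratics. The class of \cite[Theorem 3]{ct} is one of these sets.
\end{remark}

\section{Lower bounds}\label{sec:lower}

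In this section the noise is regular and $F\in\mathcal F$ is fixed. We use the coordinates $z$ of Section~\ref{sec:main}. We first derive the hardest perturbation of $f$ by duality.

\begin{lemma}\label{lem:dual}
For every $\e>0$, there are a polynomial map $\Phi:\R^d\to\R^d$ of degree at most two and a function $h\in C_c^\infty(\R,\R^d)$ such that $\Phi(0)=0$, $\dv\Phi(0)=\Gamma$ and
\begin{equation}\label{eq:dual}
\big\|g'(\|z\|^2)\Phi(z)+h(\|z\|^2)\big\|<(1+\e)\,\sigma(f(z))\qquad\text{for all }z\in K'.
\end{equation}
If $K'=-K'$, one can take $\Phi$ linear and $h=0$.
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the space of polynomial maps $\R^d\to\R^d$ of degree at most two. A balanced stencil defines the linear form $\Phi\mapsto\sum_i\langle a_i,\Phi(z_i)\rangle$ on $\mathcal Q$. These forms make up a vector space, on which the infimum of the costs of the representing stencils is a seminorm. The form $\Phi\mapsto\dv\Phi(0)$ is represented precisely by the exact stencils, so its seminorm is $\Gamma$. By the Hahn--Banach theorem, and since $\mathcal Q$ has finite dimension, there is $\Phi\in\mathcal Q$ with $\dv\Phi(0)=\Gamma$ and
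\begin{equation}\label{eq:hb}
\sum_i\langle a_i,\Phi(z_i)\rangle\le\sum_iw(\|z_i\|^2)\|a_i\|
\end{equation}
for every balanced stencil. Subtracting a constant, we may assume $\Phi(0)=0$.

Fix $u$ such that $K_u'=\{z\in K':\|z\|^2=u\}$ is nonempty. Let $B_d(c_u,\varrho_u)$ be the smallest ball containing $\Phi(K_u')$. Its center is a convex combination $\sum_i\alpha_i\Phi(z_i)$ of points of $\Phi(K_u')$ at distance $\varrho_u$ from it. The weights $a_i=\alpha_i(\Phi(z_i)-c_u)$ are balanced, and for them \eqref{eq:hb} reads $\varrho_u^2\le w(u)\varrho_u$. So $\varrho_u\le w(u)$.

The constant function $h=-g'(u)c_u$ therefore satisfies \eqref{eq:dual} on $K_u'$. By continuity and compactness, it also does so for all $z\in K'$ with $\|z\|^2$ in an open interval around $u$. Inequality \eqref{eq:dual} is convex in $h$, so a finite smooth partition of unity in $u$ gives the required function.

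If $K'=-K'$, the linear map $\frac12(\Phi(z)-\Phi(-z))$ has divergence $\Gamma$, and its norm on $K_u'$ is at most $\varrho_u\le w(u)$. It satisfies \eqref{eq:dual} with $h=0$.
\end{proof}

\begin{theorem}\label{th:lower}
Let the noise be regular and let $F\in\mathcal F$. Consider any algorithm. It may be randomized and fully adaptive, may read the fitness values, and may depend on $N$, $F$ and $(P_s)$. There is a sequence $F_N\to F$ in $\mathcal F$ with
\[
\liminf_{N\to\infty}N\,SR_N(F_N)\ge V(F).
\]
If $K$ is symmetric about $x^*$, the $F_N$ can be taken to be translates of $F$.
\end{theorem}

\begin{proof}
Fix $\e\in(0,g'(0))$, and take $\Phi$ and $h$ from Lemma~\ref{lem:dual}.

\step{Step 1: A family of objectives.}
For small $\theta\in\R^d$, let $q_\theta$ be the quadratic $\|z\|^2+\langle\theta,\Phi(z)\rangle$ minus its minimum. This minimum is smooth in $\theta$ and is $O(\|\theta\|^2)$. The minimizer $z_\theta$ is also smooth in $\theta$, and
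\[
z_\theta=-\tfrac12\Phi'(0)^\top\theta+O(\|\theta\|^2),\qquad\text{so}\qquad \dv_\theta z_\theta\big|_{\theta=0}=-\Gamma/2 .
\]
Put $g_\theta=g+\langle\theta,h\rangle$ and $f_\theta=g_\theta\circ q_\theta$. For small $\theta$ these objectives belong to $\mathcal F$, and they tend to $f$ as $\theta\to0$. In the symmetric case they are translates of $f$.

The gradient $\nabla_\theta f_\theta(z)$ is jointly continuous, and at $\theta=0$ it equals $g'(\|z\|^2)\Phi(z)+h(\|z\|^2)$. By \eqref{eq:dual}, for small $\theta$ and all $z\in K'$,
\begin{equation}\label{eq:info}
\|\nabla_\theta f_\theta(z)\|\le(1+\e)\,\sigma(f_\theta(z)).
\end{equation}

\step{Step 2: Information in a run.}
We may assume that exactly $N$ evaluations are made. The search point $Z_i$ is a function of the random seed and of $Y_1,\dots,Y_{i-1}$. Given the seed, the values have density $\prod_ip_{f_\theta(Z_i)}(Y_i)$.

The square root of each factor is a unit vector of $L^2$ in the variable $Y_i$. As such it is differentiable in $\theta$, and Lipschitz in $\theta$ uniformly in $Z_i$. By induction, using the product rule and dominated convergence, the square root of the whole density is Lipschitz and differentiable in $L^2$. Its score is
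\[
U=\sum_{i=1}^N\psi_{f_\theta(Z_i)}(Y_i)\,\nabla_\theta f_\theta(Z_i).
\]
The terms are martingale differences. Hence $\E_\theta U=0$, and \eqref{eq:info} gives
\begin{equation}\label{eq:score}
\E_\theta\|U\|^2\le(1+\e)^2N .
\end{equation}

\step{Step 3: Van Trees' argument.}
Let $\hat z$ be the output, and let $\bar z$ be its projection on $B_d(0,\varrho)$. Choose $\varrho>0$ so small that $g'>g'(0)-\e/2$ on $[0,4\varrho^2]$. For small $\theta$ this ball contains $z_\theta$, so $q_\theta(\hat z)\ge(1-O(\|\theta\|))\|\bar z-z_\theta\|^2$. As $g_\theta$ is increasing, it follows for small $\theta$ that
\begin{equation}\label{eq:loss}
f_\theta(\hat z)-f_\theta(z_\theta)\ge(g'(0)-\e)\|\bar z-z_\theta\|^2 .
\end{equation}
Draw $\theta$ from the density $\eta(\theta)=N^{d/4}\chi(N^{1/4}\theta)^2$, where $\chi$ is smooth and compactly supported and $\int\chi^2=1$. Then $\E\|\nabla\log\eta\|^2=O(\sqrt N)$. By Step 2, the map $\theta\mapsto\E_\theta\bar z$ is Lipschitz, with divergence $\E_\theta\langle\bar z-z_\theta,U\rangle$. Integration by parts in $\theta$ gives
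\[
\E\langle\bar z-z_\theta,\,U+\nabla\log\eta\rangle=\int\eta\,\dv_\theta z_\theta\,d\theta=-\Gamma/2+o(1).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:score},
\[
\E\|\bar z-z_\theta\|^2\ge\frac{\Gamma^2/4+o(1)}{(1+\e)^2N+O(\sqrt N)} .
\]
By \eqref{eq:loss}, there are thus $\theta_N=O(N^{-1/4})$ with
\[
\liminf_{N\to\infty} N\,SR_N(f_{\theta_N})\ge\frac{(g'(0)-\e)\Gamma^2}{4(1+\e)^2}.
\]
Convergence in $\mathcal F$ is metrizable, so a diagonal argument with $\e\to0$ completes the proof.
\end{proof}

\begin{remark}\label{rem:exact}
On an asymmetric domain, Theorem~\ref{th:lower} perturbs $g$. An algorithm that knows $F$ to be exactly quadratic might therefore do better than $V(F)$, but its gain is limited. Suppose that the noise is additive with $I(\nu)<\infty$, and that $B_d(x^*,r)\subset K\subset B_d(c,R)$. Run the proof with $g'=1$, $\Phi(z)=\sigma A^{-1/2}z/R$ and the constant function $h=\sigma(x^*-c)/R$. Then \eqref{eq:dual} holds, all the $f_\theta$ are quadratic, and $\Gamma$ is replaced by $\sigma\tr A^{-1/2}/R$. The lower bound becomes
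\[
\frac{(\tr A^{-1/2})^2}{4R^2I(\nu)}\ \ge\ \Big(\frac rR\Big)^2V(F).
\]
In the setting of \cite{ct}, the ratio $R/r$ is bounded by an absolute constant. If $K=B_d(x^*,r)$, the bound of Corollary~\ref{cor:quad} is exactly optimal.
\end{remark}

Finally, large populations are necessary. The factor $\pi/2$ below is the one known from mean estimation with one-bit measurements \cite{kd}.

\begin{theorem}\label{th:pop}
Let the noise be additive and Gaussian, let $\lambda\ge2$, and let $F\in\mathcal F$. For any comparison-based algorithm whose populations have at most $\lambda$ points, there is a sequence $F_N\to F$ with
\[
\liminf_{N\to\infty}N\,SR_N(F_N)\ge V(F)/\gamma_\lambda>V(F),
\]
where $\gamma_2=2/\pi$ and $\gamma_\lambda=1-(\lambda!)^{-2}$ for $\lambda\ge3$.
\end{theorem}

\begin{proof}
We use two facts on quantization. A random variable with at most $M$ values approximates a centered Gaussian variable $X$ with mean squared error at least $M^{-2}\,\E X^2$ \cite[Chapter 10]{cover}. For $M=2$, the error is at least $(1-2/\pi)\,\E X^2$ \cite{max}. So if $\mathcal R$ takes at most $\lambda!$ values, then $\E[\E(X\mid\mathcal R)^2]\le\gamma_\lambda\E X^2$.

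Repeat the proof of Theorem~\ref{th:lower}, with the sequence of rankings as the observation. Given the past, the score of the ranking $\mathcal R$ of a population $(Z_i)$ is
\[
\E\Big(\sum_i\sigma^{-2}\xi_i\nabla_\theta f_\theta(Z_i)\;\Big|\;\mathcal R\Big),
\]
where the $\xi_i$ are the centered noises. Apply the quantization bound to each coordinate, and sum over the populations. The right side of \eqref{eq:score} is multiplied by $\gamma_\lambda$, and Step 3 is unchanged.

It remains to check that $V(F)>0$. An exact stencil satisfies $\sum_i\langle a_i,z_i\rangle=d$. As $K'$ is bounded and $w$ is bounded below by a positive constant, $\Gamma>0$.
\end{proof}

\section{Conclusion}

The $O(1/N)$ regret of \cite{ct} needs neither Gaussian noise, nor a known noise law, nor large noise, nor an exactly quadratic objective. On increasing transformations of quadratics with regular noise, two rankings give the same local minimax constant as $N$ adaptively chosen fitness values.

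\textbf{Future work.} Our results are asymptotic in fixed dimension, and the parameters of \textsc{TwoRank} were chosen to keep the proof short. We do not know the smallest budget at which the constant $V$ can be approached. When $I(\nu)=\infty$, we prove $o(1/N)$ without identifying the rate. We also leave open the exact constant for rankings on an asymmetric domain when the noise is known and the objective is known to be quadratic. Remark~\ref{rem:exact} determines it up to the factor $(R/r)^2$.

\end{document}
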